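# A Short Proof of Type 1 Error Control for the Lovász Extended Scan Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a network contains a region of elevated activity is a basic task in surveillance and monitoring, and any test for it needs a threshold that controls false alarms. Sharpnack, Krishnamurthy and Singh gave such thresholds, in terms of effective resistances, for the graph scan statistic (GSS) and its relaxation, the Lovász extended scan statistic (LESS). We give a short, self-contained proof of their theorem, with smaller thresholds, for every connected weighted undirected graph. One union bound over all vertex sets handles both statistics, and its cost is computed by contracting random edges. The proof uses no random spanning trees, concentration of measure or Lagrangian duality. It also avoids an identity in the original argument that fails in general. Finally, we show by example that the theorem cannot hold for arbitrary directed graphs.

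## 1 Introduction

A weak signal spread over many sensors may be invisible at each one and still be evident in their sum. When the affected sensors are unknown, it is natural to scan over all plausible groups, such as the sets with a small boundary in the network. The main statistical question is how large this scan can be when there is only noise.

The main theorem of [1] answers this question for the combinatorial scan and for a relaxation computable in polynomial time. Its proof transfers each statistic to a random spanning tree and bounds a Gaussian supremum there. In this paper we give every vertex set its own threshold, which grows with its boundary. Once all sets obey their thresholds, the Cauchy–Schwarz inequality controls every fractional vector too.

### 1.1 Problem Setup

Let $G=(V,E)$ be a connected undirected graph with $p\ge2$ vertices and edge weights $W_e>0$. We observe $\mathbf y\in\mathbb R^p$ and test
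$$
H_0:\ \mathbf y\sim N(\mathbf 0,\mathbf I)\qquad\text{against}\qquad H_1:\ \mathbf y\sim N\big(\mu\mathbf 1_C/\sqrt{|C|},\,\mathbf I\big),\quad \emptyset\neq C\in\mathcal C .
$$
Here $\mathcal C=\{C\subseteq V:\operatorname{out}(C)\le\rho\}$ for a given $\rho\ge0$, and $\operatorname{out}(C)$ is the total weight of $\partial C$, the set of edges with exactly one end in $C$. A test *asymptotically distinguishes* the hypotheses if its type 1 error and worst-case type 2 error both tend to zero as $p\to\infty$.

For a partition $\mathcal P$ of $V$ into $|\mathcal P|$ nonempty blocks, $\partial\mathcal P$ denotes the set of edges joining different blocks. For any positive edge weights $a$, write
$$
a(F)=\sum_{e\in F}a_e,\qquad \mathrm{TV}_a(\mathbf x)=\sum_{uv\in E}a_{uv}|x_u-x_v| .
$$
The GSS and the LESS are
$$
\hat s=\max_{\emptyset\ne C\in\mathcal C}\frac{\mathbf 1_C^\top\mathbf y}{\sqrt{|C|}},\qquad
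\hat l=\max_{t\in\{1,\dots,p\}}\max\left\{\frac{\mathbf x^\top\mathbf y}{\sqrt t}:\ \mathbf x\in[0,1]^p,\ \mathrm{TV}_W(\mathbf x)\le\rho,\ \mathbf 1^\top\mathbf x\le t\right\}.
$$
These are the definitions of [1] when each edge is represented by two opposite arcs. Indicator vectors are feasible, so $\hat s\le\hat l$.

Let $\Delta$ be the weighted Laplacian and $\Delta^\dagger$ its pseudoinverse. The effective resistance of an edge is $r_{uv}=(\delta_u-\delta_v)^\top\Delta^\dagger(\delta_u-\delta_v)$. We set
$$
R_e=W_er_e,\qquad r_{\mathcal C}=\max_{C\in\mathcal C}R(\partial C).
$$

### 1.2 Contributions

Section 3 recalls the theorem of [1] and the ingredients of its proof. Section 4 reduces the analysis of both statistics to a condition on partitions. Section 5 verifies this condition and gives our main result, Theorem 6, which implies the original bounds with their stated constants. Section 6 gives an application and two counterexamples. The proof of Theorem 6 is in the Appendix and relies on none of the cited papers.

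## 2 Related Work

**Graph scan statistics.** Effective resistances were used for this testing problem in [2], through spanning tree wavelets, and then in [1]. We know of no proof of the theorem of [1] other than the original. Union bounds with unequal thresholds are standard in model selection [3], and integration over level sets is the usual description of the Lovász extension.

**Random contraction.** Proposition 3 adapts a known argument from network reliability. The comparison behind it goes back to Lomonosov and Polesskii [4], and Karger [5, Lemma 4.7] presents it with exponential clocks. The coupling we use appears, essentially for $k=1$, in [6, 7]. We combine it with the Fortuin–Kasteleyn identity [8]. For the weights $a=R$, the resulting inequality is also an instance of the tree bounds of Wainwright, Jaakkola and Willsky [9].

**Cuts and resistances.** Lemma 4 is classical, and Fung and Harvey [10] count cuts under hypotheses on connectivity or resistance. Showing that a contracted graph has few vertices of small degree is a familiar step for minimum $k$-cuts [11, Proposition 6]. Our contribution is to obtain such a statement from $r_{\mathcal C}$ alone (Lemma 5), and to combine these tools into one argument for both statistics.

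## 3 Known Results

The following is the main theorem of [1].

**Theorem 1** ([1]). *Let $\alpha\in(0,1)$ and $q=\sqrt{r_{\mathcal C}}+\sqrt{\tfrac12\log p}$. Under $H_0$, each of the following holds with probability at least $1-\alpha$:*
$$
\hat s\le q\sqrt{2\log(p-1)}+\sqrt{2\log2}+\sqrt{2\log(1/\alpha)},\tag{1}
$$
$$
\hat l\le\frac{\log(2p)+1}{q\sqrt{\log p}}+2q\sqrt{\log p}+\sqrt{2\log p}+\sqrt{2\log(1/\alpha)}.\tag{2}
$$

Two points about the statement need care. First, [1] describes $r_{\mathcal C}$ as the resistance of a boundary, but its formula omits the condition that the edge leave $C$. We use the boundary, and our proof also gives (1) and (2) with any larger number in place of $r_{\mathcal C}$. Second, the setup of [1] allows directed graphs, although the electrical facts it invokes require symmetric weights. For general directed graphs the statement is false (Section 6.3).

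The original proof of (1) uses Kirchhoff's theorem, a Chernoff bound for the dependent edges of a random spanning tree, a split into good and bad trees, and Gaussian concentration. The proof of (2) adds Lagrangian duality, integrality of submodular minimization, and a further union bound over cut sizes. It arrives at a bound in terms of
$$
r_{\mathcal X}=\max\{\mathrm{TV}_R(\mathbf x):\mathbf x\in[0,1]^p,\ \mathrm{TV}_W(\mathbf x)\le\rho\},
$$
and finishes by asserting that $r_{\mathcal X}=r_{\mathcal C}$. This identity can fail, because the level sets of a feasible vector need not belong to $\mathcal C$. In Section 6.2 we have $r_{\mathcal C}=0$ while $r_{\mathcal X}\ge\sqrt{p/32}$. We prove (2) as stated, with $r_{\mathcal C}$.

## 4 Method

For positive edge weights $a$ and $\beta\ge0$, the cost of our union bound is
$$
Z=Z(a,\beta)=\sum_{C\subseteq V}e^{-\beta a(\partial C)} .
$$

**Level sets.** The first proposition is the only place where the null distribution is used.

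**Proposition 2.** *Under $H_0$, with probability at least $1-\alpha$, every $\mathbf x\in[0,1]^p$ satisfies*
$$
\mathbf x^\top\mathbf y\le\sqrt{\mathbf 1^\top\mathbf x}\ \sqrt{2\beta\,\mathrm{TV}_a(\mathbf x)+2\log\frac{Z}{2\alpha}} .
$$

**Random contraction.** The sum $Z$ is small when it is expensive to break the graph into many pieces.

**Proposition 3.** *Let $k\ge1$ be an integer, and suppose that*
$$
a(\partial\mathcal P)\ge|\mathcal P|-k\quad\text{for every partition }\mathcal P\text{ of }V.\tag{3}
$$
*Then $\log(Z/2)\le(k-1)\log2+(p-1)e^{-\beta}$.*

## 5 Theoretical Analysis

It remains to choose weights that satisfy (3). We take $a=R$ for the GSS and a multiple of $W$ for the LESS.

**Effective resistance.** We need two facts, both consequences of Bessel's inequality.

**Lemma 4.** *(a) If $e\in\partial A$, then $r_e\ge1/\operatorname{out}(A)$. (b) Every partition satisfies $R(\partial\mathcal P)\ge|\mathcal P|-1$.*

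Part (b) is condition (3) for the GSS. For the LESS, we show that few blocks of a partition can have a small cut.

**Lemma 5.** *Let $\rho>0$ and $\theta=\rho/(r_{\mathcal C}+1)$. If $A_1,\dots,A_j$ are disjoint nonempty sets with $\operatorname{out}(A_i)\le\theta$, then $j\le2r_{\mathcal C}+1$.*

Substituting into Propositions 2 and 3 gives the main result.

**Theorem 6.** *Let $\alpha\in(0,1)$. Under $H_0$, each of the following holds with probability at least $1-\alpha$:*
$$
\hat s\le\sqrt{2r_{\mathcal C}\log(p-1)+2+2\log(1/\alpha)},\tag{4}
$$
$$
\hat l\le\sqrt{4(r_{\mathcal C}+1)\log p+2+2\log(1/\alpha)}.\tag{5}
$$
*Moreover, Theorem 1 holds for every $p\ge2$.*

**Corollary 7.** *If $\mu=\omega\big(\sqrt{(r_{\mathcal C}+1)\log p}\big)$, then thresholding either statistic asymptotically distinguishes $H_0$ from $H_1$.*

The corresponding condition in [1] is $\mu=\omega(\max\{\sqrt{r_{\mathcal C}\log p},\log p\})$, so Corollary 7 improves it when $r_{\mathcal C}=o(\log p)$.

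## 6 Specific Graph Models

Nothing in this section is needed for the proof of Theorem 6.

### 6.1 Edge Transitive Graphs

Let $G$ be unweighted, $d$-regular and edge transitive. Foster's theorem [12] states that $\sum_e r_e=p-1$, so $r_e\le2/d$ and $r_{\mathcal C}\le2\rho/d$. For $\rho\ge d$, both tests therefore succeed when $\mu=\omega(\sqrt{(\rho/d)\log p})$. By the lower bound of [2], as quoted in [1, Section 3], no test succeeds when
$$
\mu^2=o\big(\min\{(\rho/d)\log(pd^2/\rho^2),\ \sqrt p\}\big).
$$
The two rates agree for $1\le\rho/d\le p^{1/2-\epsilon}$, with $\epsilon>0$ fixed.

### 6.2 Ladders

Ladders are known to combine high connectivity with high resistance (see [13]), and they separate $r_{\mathcal X}$ from $r_{\mathcal C}$. Take two paths with $h^2$ vertices each and all edge weights $h$. Join every $h$th pair of corresponding vertices by a rung of weight 1, giving $h$ rungs. Every nontrivial cut has weight at least $h$, so $\rho=h/2$ gives $r_{\mathcal C}=0$.

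Fix a rung $uv$. Let $\mathbf f$ equal $1$ at $u$ and $-1$ at $v$, decay linearly to zero over $h$ steps along each path, and vanish elsewhere. Then $\mathbf f^\top\Delta\mathbf f\le8$, so inequality (6) of the Appendix gives $r_{uv}\ge4/8$. The vector equal to $1/2$ on one path and $0$ on the other is feasible. Hence $r_{\mathcal X}\ge h/4=\sqrt{p/32}$.

### 6.3 Directed Stars

Take a center $c$ and $p-1$ leaves, with arc weights $W_{v,c}=1$ and $W_{c,v}=1/(p-1)$, and let $\rho=1$. This graph is strongly connected. As in [1], let $\operatorname{out}$ count outgoing weight and let $\Delta=\mathbf D-\mathbf W$, where $\mathbf D$ holds the out-degrees.

At a leaf, $(\Delta\mathbf f)_v=f_v-f_c$. Thus $r_{cv}=r_{vc}$ is the $v$th coordinate of $\Delta\Delta^\dagger(\delta_v-\delta_c)$. Since $\Delta\Delta^\dagger$ is an orthogonal projection, $|r_{vc}|\le\sqrt2$. It follows that $r_{\mathcal C}\le\sqrt2$, and the thresholds (1) and (2) are $O(\log p)$ for fixed $\alpha$.

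However, every set containing $c$ lies in $\mathcal C$. By the law of large numbers, the set $\{c\}\cup\{v:y_v>0\}$ makes $\hat s$, and so also its relaxation, at least $(1-o(1))\sqrt{p/\pi}$ with probability tending to one.

## 7 Conclusions

The false alarm bounds for the GSS and the LESS follow from the same two propositions, applied with different edge weights. Gaussianity enters only through a one-dimensional tail bound. If we assume only that $\mathbb Ee^{\mathbf z^\top\mathbf y}\le e^{\|\mathbf z\|^2/2}$ for all $\mathbf z$ under the null, that bound loses a factor of two, and (4) and (5) each hold with probability at least $1-2\alpha$. We have not determined whether the leading constant in (5) can be lowered to that in (4).

## 8 Appendix

**Proof of Proposition 2.** Give each set $C$ the threshold
$$
u_C=\sqrt{2\beta a(\partial C)+2\log\frac Z{2\alpha}} .
$$
This is well defined because $\emptyset$ and $V$ already contribute 2 to $Z$. A standard normal exceeds $u\ge0$ with probability at most $\frac12e^{-u^2/2}$, and $\sum_C\frac12e^{-u_C^2/2}=\alpha$. So with probability at least $1-\alpha$, we have $\mathbf 1_C^\top\mathbf y\le u_C\sqrt{|C|}$ for all $C$.

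On this event, take $\mathbf x\in[0,1]^p$ and let $C_s=\{v:x_v>s\}$. By Cauchy–Schwarz,
$$
\mathbf x^\top\mathbf y=\int_0^1\mathbf 1_{C_s}^\top\mathbf y\,ds\le\Big(\int_0^1|C_s|\,ds\Big)^{1/2}\Big(\int_0^1u_{C_s}^2\,ds\Big)^{1/2}.
$$
The claim follows from $\int_0^1|C_s|\,ds=\mathbf 1^\top\mathbf x$ and $\int_0^1a(\partial C_s)\,ds=\mathrm{TV}_a(\mathbf x)$. ∎

**Proof of Proposition 3.** Since $Z\le2^p$, we may assume $k<p$. Let each edge $e$ arrive at an independent exponential time of rate $a_e$. Let $\mathcal P_\tau$ be the partition into the components formed by the edges that have arrived by time $\tau$. A set $C$ is a union of blocks of $\mathcal P_\beta$ exactly when no edge of $\partial C$ has arrived by time $\beta$, which has probability $e^{-\beta a(\partial C)}$. Summing over $C$ gives
$$
Z=\mathbb E\,2^{|\mathcal P_\beta|}.
$$

The number of blocks falls by one at a time. For $j=p-k,\dots,1$, let $T_j$ be the time spent with $k+j$ blocks. Given the history up to the start of this period, $T_j$ is exponential with rate $\lambda_j=a(\partial\mathcal P)$, where $\mathcal P$ is the current partition. The variables $T_j'=\lambda_jT_j/j$ are therefore independent exponentials of rates $j$, and $T_j'\ge T_j$ by (3).

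The $T_j'$ have the law of the waiting times between deaths among $p-k$ individuals with independent exponential lifetimes of rate 1. Hence $|\mathcal P_\beta|\le k+B$, where $B\sim\mathrm{Binomial}(p-k,e^{-\beta})$ counts the survivors at time $\beta$. Consequently
$$
Z\le2^k(1+e^{-\beta})^{p-k}\le2^k\exp\big((p-1)e^{-\beta}\big).\qquad∎
$$

**Proof of Lemma 4.** Since $G$ is connected,
$$
\langle\mathbf f,\mathbf g\rangle=\mathbf f^\top\Delta\mathbf g=\sum_{uv\in E}W_{uv}(f_u-f_v)(g_u-g_v)
$$
is an inner product on $\mathbb R^p$ modulo constants. The vector $\mathbf g=\Delta^\dagger(\delta_u-\delta_v)$ satisfies $\langle\mathbf f,\mathbf g\rangle=f_u-f_v$ and $\langle\mathbf g,\mathbf g\rangle=r_{uv}$. For any orthonormal family $(\mathbf f^i)$, Bessel's inequality gives
$$
r_{uv}\ge\sum_i(f^i_u-f^i_v)^2.\tag{6}
$$
For (a), use the single vector $\mathbf 1_A/\sqrt{\operatorname{out}(A)}$. For (b), use an orthonormal basis of the vectors that are constant on each block, a space of dimension $|\mathcal P|-1$ modulo constants. Multiply (6) by $W_{uv}$ and sum over $\partial\mathcal P$. Each basis vector contributes exactly 1. ∎

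**Proof of Lemma 5.** We first show that every union $U$ of some of the $A_i$ lies in $\mathcal C$, starting from $\emptyset$ and adding one set at a time. Each edge of $\partial U$ lies in some $\partial A_i$, so it has resistance at least $1/\theta$ by Lemma 4(a). If $U\in\mathcal C$, it follows that $\operatorname{out}(U)\le\theta R(\partial U)\le\theta r_{\mathcal C}$. Then for any $i$,
$$
\operatorname{out}(U\cup A_i)\le\theta r_{\mathcal C}+\theta=\rho,
$$
which completes the induction.

Now form $U$ by including each $A_i$ independently with probability $1/2$. Let $\mathcal P$ consist of $A_1,\dots,A_j$ and the rest of $V$, if that is nonempty. Each edge of $\partial\mathcal P$ lies in $\partial U$ with probability $1/2$, so Lemma 4(b) gives
$$
r_{\mathcal C}\ge\mathbb E\,R(\partial U)=\tfrac12R(\partial\mathcal P)\ge\tfrac12(j-1).\qquad∎
$$

### 8.1 Proof of Theorem 6

Write $r=r_{\mathcal C}$ and $L=\log p$.

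**Proof of (4).** Take $a=R$ and $\beta=\log(p-1)$. Condition (3) holds with $k=1$ by Lemma 4(b), so $\log(Z/2)\le1$ by Proposition 3. Apply Proposition 2 to the vectors $\mathbf 1_C$ with $C\in\mathcal C$, for which $\mathrm{TV}_R(\mathbf 1_C)\le r$. ∎

**Proof of (5).** We may assume $\rho>0$, since raising $\rho$ from zero to half the smallest edge weight leaves $\mathcal C$ unchanged and cannot decrease $\hat l$. Take
$$
a=2W/\theta,\qquad k=\lfloor2r\rfloor+1,\qquad\beta=\log(p/2).
$$
By Lemma 5, all but at most $k$ blocks of any partition have $\operatorname{out}(A)>\theta$. Therefore
$$
a(\partial\mathcal P)=\sum_{A\in\mathcal P}\frac{\operatorname{out}(A)}{\theta}\ge|\mathcal P|-k,
$$
and Proposition 3 gives $\log(Z/2)\le2r\log2+2$. Every $\mathbf x$ feasible for the LESS has $\mathrm{TV}_a(\mathbf x)\le2\rho/\theta=2(r+1)$, so
$$
\beta\,\mathrm{TV}_a(\mathbf x)+\log(Z/2)\le2(r+1)(L-\log2)+2r\log2+2\le2(r+1)L+1 .
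$$
Proposition 2 and the constraint $\mathbf 1^\top\mathbf x\le t$ give (5). ∎

**Proof of (1) and (2).** Suppose $p\ge3$, so that $L\ge1$. Then
$$
\sqrt2\le\sqrt{L\log(p-1)}+\sqrt{2\log2},\qquad \sqrt{4L+2}\le\sqrt2\,L+\sqrt{2\log2}.
$$
The first holds because its right side exceeds $0.8+1.1$. The second holds because the square of its right side is at least $2L^2+3L+1\ge4L+2$. By subadditivity of the square root,
$$
\sqrt{2r\log(p-1)+2}\le q\sqrt{2\log(p-1)}+\sqrt{2\log2},\qquad
\sqrt{4(r+1)L+2}\le2q\sqrt L+\sqrt{2\log2}.
$$
Adding $\sqrt{2\log(1/\alpha)}$ shows that (4) implies (1) and that (5) implies (2).

If $p=2$, Proposition 2 with $\beta=0$ and $Z=4$ gives $\hat s\le\hat l\le\sqrt{2\log2}+\sqrt{2\log(1/\alpha)}$ with probability at least $1-\alpha$. This implies both bounds. ∎

**Proof of Corollary 7.** Use the thresholds (4) and (5) with $\alpha=1/p$. Both are $O(\sqrt{(r+1)L})$, and the type 1 error tends to zero. Under $H_1$ with active set $C$, we have $\hat l\ge\hat s\ge\mathbf 1_C^\top\mathbf y/\sqrt{|C|}\sim N(\mu,1)$. The type 2 error therefore tends to zero uniformly in $C$. ∎
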